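# Sharp Thresholds for Change Point Detection in Pairwise Comparison Data with an Unknown Comparison Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many comparisons are needed for consistent change point estimation in the piecewise stationary covariate-assisted ranking estimation (PS-CARE) model when the number of items $n$ grows. Pairs are drawn uniformly from a connected graph that is not given to the estimator, and each segment occupies at least a fixed fraction of the data. Each change moves the winning probabilities by at least $\kappa\le 1/10$ on average. For fixed $\kappa$ and unrestricted scores, the worst-case threshold has exact order $n^{10/11}$, whatever the covariates are. For scores of range at most $B\ge4$, it is $\min\{(n/\kappa^2)^{10/11},(nB^2/\kappa^4)^{2/3}\}$ whenever this quantity is $o(n)$. A nearly linear-time procedure attains the threshold, whereas the minimum description length estimator needs at least order $n\log n$ comparisons. If only the $d$ covariate coefficients change, then for fixed $\kappa$ and unrestricted scores the threshold has order $d$ in the worst case over $n$ and the covariates.

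## 1 Introduction

Rankings of teams, products and documents are often built from comparisons of two items at a time. The standard description of such data is the Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952; Luce, 1959), in which item $i$ beats item $j$ with probability

$$P_{ij}(\theta)=\frac{e^{\theta_i}}{e^{\theta_i}+e^{\theta_j}}.\tag{1}$$

The CARE model of Fan et al. (2022) writes each score $\theta_i$ as a covariate effect plus a residual.

Scores can change abruptly. Li et al. (2022) estimate the change points of a BTL model on a general connected graph. On the complete graph with bounded scores, their guarantee asks for more than $n\log n$ comparisons per segment. Han and Lee (2024) introduce the PS-CARE model, whose parameter space is unbounded, and give a consistency theorem for a minimum description length (MDL) estimator as the number of comparisons $T$ grows. Neither estimator takes the comparison graph as an input.

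The closest lower bound known to us concerns two-sample testing on the complete graph. For a root-mean-square separation $\kappa$, the bounds of Rastogi et al. (2022) correspond to between $n^{1/2}/\kappa^2$ and $n/\kappa^2$ comparisons in total. For arbitrary distributions on $n$ points at a fixed distance, two-sample testing needs order $n^{2/3}$ observations (Batu et al., 2013; Valiant, 2011; Chan et al., 2014).

This paper asks how small $T$ can be if the conclusion of Han and Lee's theorem is to hold uniformly over connected graphs, for some estimator that is not told the graph. For changes of a fixed size at most $1/10$ and unrestricted scores, the answer is $n^{10/11}$, with no logarithmic gap. Static covariates do not alter this threshold. Even when only their $d$ coefficients change, the $\sqrt d$ rate familiar from testing $d$ parameters can fail, and order $d$ comparisons may be needed.

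Several ingredients come from earlier work. The test statistic is that of Chan et al. (2014), and masking light elements with heavy ones goes back to Batu et al. (2013) and Valiant (2011). Graphs with hidden layers appear in the lower bound of Bender and Ron (2002) for testing acyclicity. Lemma 1 is a weighted version of the fact that an acyclic unit-capacity flow of value $v$ in a simple graph uses $O(n\sqrt v)$ edges (see Karger and Levine, 1998). Blais et al. (2021) show, for other problems, that an unknown design can make testing nearly as hard as learning.

Section 2 sets up the model. Section 3 gives the construction and the thresholds, and Section 4 describes a procedure that attains the first threshold. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Model Formulation

### 2.1 The PS-CARE Model

Let $Z\in\mathbb R^{n\times d}$ have rows $z_i^\top$, and let $W=[\mathbf 1,Z]$ have full column rank. Scores take the form $\theta=\alpha+Z\beta$ with $W^\top\alpha=0$. Because $\mathbb R^n=\ker(W^\top)\oplus\operatorname{col}(W)$, every vector in $\mathbb R^n$ has this form up to an additive constant, which does not affect (1).

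Let $G=([n],E)$ be a simple connected graph. At each time $t\in[T]$, independently, a uniformly random edge of $G$ is compared according to (1). There are $K\ge0$ change points, with $0=\tau_0<\tau_1<\dots<\tau_{K+1}=T$, and the scores are constant on each segment $(\tau_{k-1},\tau_k]$. Write $\lambda_k=\tau_k/T$. As in Han and Lee (2024), we require $\lambda_k-\lambda_{k-1}\ge\epsilon_\lambda$, where $\epsilon_\lambda\in(0,1/4]$ is fixed. We do not impose their Assumption 3 on the number of comparisons per pair, since the amount of data is the quantity under study.

The size of a change from $\theta$ to $\theta'$ is

$$\delta(\theta,\theta')=\frac1{|E|}\sum_{\{i,j\}\in E}|P_{ij}(\theta)-P_{ij}(\theta')|.$$

This is the total variation distance between the two laws of a single observation.

### 2.2 Uniform Consistency

Let $\mathcal M_Z(\kappa,B)$ contain all such models, over all connected graphs, in which every change has size at least $\kappa$ and every score vector satisfies $\max_i\theta_i-\min_i\theta_i\le B$. The PS-CARE parameter space corresponds to $B=\infty$. Let $\mathcal M_Z^\beta(\kappa)$ be the subclass of $\mathcal M_Z(\kappa,\infty)$ in which $\alpha$ does not change.

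An estimator sees $Z$, the compared pairs and their winners. It may be randomized and may know $\kappa$, $B$ and $\epsilon_\lambda$, but it is not given $E$. It is *uniformly consistent* on a class if $P(\hat K=K)\to1$ and $\max_k|\hat\lambda_k-\lambda_k|\to0$ in probability, both uniformly over the class. In all limits, $T\to\infty$.

## 3 Thresholds for Change Point Detection

### 3.1 The Two-Ring Design

Both lower bounds use one construction. A *ring* with $L\ge4$ layers of width $w$ has vertex set $\mathbb Z_L\times[w]$, and two vertices are adjacent when their layers differ by $\pm1$. It has $N=Lw$ vertices and $Nw$ edges.

Take a *signal ring* with parameters $(L,w,N)$, a disjoint *decoy ring* with parameters $(L',w',N')$, and any number of idle vertices. Call all these vertices *positions*, and assign the items to them by a hidden, uniformly random bijection $x$. For a given $\rho\in(0,1/2]$, each comparison selects a given signal edge or a given decoy edge with respective probabilities

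$$\mu=\frac{\rho}{Nw},\qquad \mu'=\frac{1-\rho}{N'w'}.$$

Let $\Lambda\ge4$ be an even divisor of $L$, and put $a_\ell=\cos(2\pi\ell/\Lambda)$. For signal positions $y$ in layer $\ell$ and $y'$ in layer $\ell+1$, set $f(y,y')=a_\ell=-f(y',y)$. Set $f=0$ on decoy edges. Given $\varepsilon\in(0,1/2]$ and $s\in\{-1,1\}^T$, let $\mathbb P_s$ be the law of the data when $i$ beats $j$ at time $t$ with probability

$$\tfrac12\{1+s_t\,\varepsilon f(x(i),x(j))\}.\tag{2}$$

Let $\mathbb P_0$ be the law when all outcomes are fair coin flips.

The probabilities (2) are of BTL form. Give signal layer $\ell$ the score $\vartheta_\ell$, where

$$\vartheta_0=0,\qquad \vartheta_\ell-\vartheta_{\ell+1}=\log\frac{1+\varepsilon a_\ell}{1-\varepsilon a_\ell},\tag{3}$$

and give all other positions score zero. Since $a_{\ell+\Lambda/2}=-a_\ell$, the increments sum to zero over a period, so (3) is well defined. Each increment is at most $3\varepsilon$ in absolute value, so the resulting vector $\theta$ has range at most $3\varepsilon\Lambda/2$. Formula (2) is model (1) with scores $s_t\theta$.

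The following informal calculation explains the exponent. Take $\Lambda=L$, fixed $\varepsilon$, $N\asymp n$ and $N'\asymp T\ll n$. Two signal comparisons that share one item have outcome correlation of order $L^{-2}$. There are about $T^2/n$ such couples, mixed with order $T$ uninformative ones from the decoy. They reveal the change only when $T^2/(nL^2)\gg\sqrt T$. A repeated pair is much more informative, but one occurs only when $T^2L/n^2\gtrsim1$. With $L=n^{2/11}$, both sources of information fail until $T$ reaches $n^{10/11}$.

### 3.2 Theoretical Properties

Define

$$T_*=\min\left\{\Big(\frac n{\kappa^2}\Big)^{10/11},\ \Big(\frac{nB^2}{\kappa^4}\Big)^{2/3}\right\}.$$

**Theorem 1.** *Let $n\to\infty$, and let $Z$, $\kappa\in(0,1/10]$ and $B\in[4,\infty]$ depend arbitrarily on $n$, subject to $T_*=o(n)$.*

*(a) If $T/T_*\to0$, no estimator is uniformly consistent on $\mathcal M_Z(\kappa,B)$. Every test of $K=0$ against $K=1$ has worst-case error probabilities summing to at least $1-o(1)$. Consistency remains impossible if $K=1$ is known.*

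*(b) If $T/T_*\to\infty$, Algorithm 1 below with $J=\lfloor\{\min(T,n)/T_*\}^{1/6}\rfloor$ is uniformly consistent on $\mathcal M_Z(\kappa,B)$.*

For fixed $\kappa$, the condition $T_*=o(n)$ is automatic. The threshold rises from $n^{2/3}$ at bounded $B$ to $n^{10/11}$ at $B\asymp n^{2/11}$, and then stays there. Lopsided matches are not the source of the difficulty: in the examples proving (a), every edge has winning probability in $[1/4,3/4]$.

Covariates can help when the change is known to act through them. The next theorem gives the worst-case extent of that help.

**Theorem 2.** *Fix $\kappa\in(0,1/10]$ and let $d\to\infty$.*

*(a) Let $n\ge d^2$ be a multiple of $d+1$, and let $Z$ consist of $d$ dummy variables for a factor with $d+1$ equally frequent levels. If $T\le10^{-5}d$, the conclusions of Theorem 1(a) hold for $\mathcal M_Z^\beta(\kappa)$.*

*(b) For any $n$ and $Z$, a uniformly consistent estimator on $\mathcal M_Z^\beta(\kappa)$ exists if $T/d\to\infty$.*

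Part (b) is a standard uniform convergence argument (see, e.g., Bun et al., 2026). Part (a) shows that this argument cannot be improved in general.

Finally, Han and Lee's estimator minimizes

$$\log(K+1)+(K+1)\log T+\frac{n+d-1}2\sum_{k=1}^{K+1}\log(\tau_k-\tau_{k-1})-\log_2(\text{likelihood})\tag{4}$$

over parameters and over segmentations with spacing at least $\epsilon_\lambda T$.

**Proposition 1.** *If $T\le\frac{n+d-1}2\log(\epsilon_\lambda T/2)$, criterion (4) selects $\hat K=0$ for every data set.*

For large $n$ and $T$, this covers all $T\le\frac13n\log n$. The MDL estimator therefore misses the threshold for fixed $\kappa$ by a factor of at least order $n^{1/11}\log n$.

## 4 Practical Detection at the Threshold

Given two samples from a finite set, let $X_a$ and $X'_a$ be the counts of element $a$, and let $\bar X_a=X_a+X'_a$. Put

$$U=\sum_{a:\bar X_a\ge1}\frac{(X_a-X'_a)^2-\bar X_a}{\bar X_a},\qquad R=\#\{a:\bar X_a\ge2\}.$$

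The *count test* rejects when $U>J\sqrt R$. The statistic $U$ is due to Chan et al. (2014). Scaling by $\sqrt R$ removes the need to know $|E|$.

**Algorithm 1.** The input is the data and an integer $J$.

1. Set $b=\lfloor T/J\rfloor$ and $m=\min(\lfloor b/2\rfloor,n-1)$. Block $j\in[J]$ consists of the times in $((j-1)b,jb]$.
2. Independently for each block, keep its first $\mathrm{Poisson}(m)$ observations, or all of them if that number exceeds $b$.
3. For $j=2,\dots,J-1$, apply the count test to blocks $j-1$ and $j+1$ twice: once to the winners, and once to the ordered pairs (winner, loser). Flag $j$ if either test rejects.
4. For each maximal run of consecutive flagged indices, output $jb$, where $j$ is the first index of the run.

The counts can be found by sorting, in total time $O(T\log T)$. The two tests complement each other because a BTL change defines an acyclic flow on $G$. If this flow nearly cancels at every item, so that the winners reveal little, it must concentrate on few edges, which are then compared repeatedly.

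## 5 Concluding Remarks

This paper found the exact order of the sample size needed for uniformly consistent change point estimation in the PS-CARE model with an unknown graph, for $\kappa\le1/10$, $B\ge4$ and $T_*=o(n)$. The requirement of the MDL estimator can be improved by a polynomial factor, but for unrestricted scores not below $n^{10/11}$.

The lower bounds are worst-case statements, and they do not apply to estimators that are given $E$. Theorem 1 also leaves open the case of changes so small that $T_*$ is of order $n$ or larger. In that case the observed comparisons can form a giant component, and the proof below no longer applies.

## Appendix A: Proof and Technical Details

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

### A.1 Lemmas

The first three lemmas serve the upper bounds.

**Lemma 1.** *Suppose $\delta=\delta(\theta,\theta')>0$. Let $h_{ij}=\{P_{ij}(\theta)-P_{ij}(\theta')\}/|E|$ for $\{i,j\}\in E$, and $h_{ij}=0$ otherwise. Put $D=\sum_i|\sum_jh_{ij}|$ and $Q=\sum_{i>j}h_{ij}^2$. Then*

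$$\delta^2\le|E|Q\qquad\text{and}\qquad\delta^3\le4n^2DQ.$$

*If both score vectors have range at most $B<\infty$, then also $4\delta^2\le BD$.*

*Proof.* Relabel the items so that $u=\theta-\theta'$ is nondecreasing. Then $h_{ij}\ge0$ for $i>j$, and $\delta=\sum_{i>j}h_{ij}$. The first inequality is Cauchy–Schwarz. Since $h_{ij}=-h_{ji}$, every $\psi\in\mathbb R^n$ satisfies

$$\sum_{i>j}h_{ij}(\psi_i-\psi_j)=\sum_i\psi_i\sum_jh_{ij}\le\|\psi\|_\infty D.\tag{A.1}$$

Taking $\psi_i=i-n/2$ gives $\sum_{i>j}h_{ij}(i-j)\le nD/2$, so $D>0$. For any $g>0$, at most $ng$ pairs have $0<i-j\le g$. Splitting the sum for $\delta$ at this gap gives

$$\delta\le\sqrt{ngQ}+\frac{nD}{2g}.$$

The choice $g=nD/\delta$ yields the second inequality.

The logistic function is $1/4$-Lipschitz, so $u_i-u_j\ge4|E|h_{ij}$ for $i>j$. Apply (A.1) with $\psi$ equal to $u$ shifted so that $\|\psi\|_\infty\le B$. This gives $BD\ge4|E|Q\ge4\delta^2$. ∎

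**Lemma 2.** *Apply the count test to independent samples of size $\mathrm{Poisson}(m)$ from $p$ and $p'$. Let*

$$\nu_a=m(p_a+p'_a),\qquad M=\sum_a\frac{m^2(p_a-p'_a)^2}{2+\nu_a},\qquad V=\sum_a\min(\nu_a,\nu_a^2).$$

*If $p=p'$, the test rejects with probability at most $2/J^2$. Otherwise it accepts with probability at most $(28+4J^2)V/M^2$.*

*Proof.* The moment calculation follows Chan et al. (2014). Discard elements with $\nu_a=0$. The summands of $U$ are independent, and $\bar X_a\sim\mathrm{Poisson}(\nu_a)$.

Given $\bar X_a=k\ge1$, summand $a$ equals $k^{-1}\sum_{i\ne j}\sigma_i\sigma_j$ for $k$ independent signs with mean $u_a=(p_a-p'_a)/(p_a+p'_a)$. Its conditional mean is $(k-1)u_a^2$, and its conditional variance is

$$\frac{4(k-1)^2u_a^2(1-u_a^2)+2(k-1)(1-u_a^2)^2}{k}\le4(k-1)u_a^2+2\cdot\mathbf 1\{k\ge2\}.$$

If $p=p'$, then given all $\bar X_a$, the statistic $U$ has mean zero and variance at most $2R$. Chebyshev's inequality proves the first claim.

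For the second claim,

$$\mathbb E(\bar X_a-1)_+=\nu_a-1+e^{-\nu_a}\ge\frac{\nu_a^2}{2+\nu_a},$$

so $\mathbb EU\ge M$. The function $(k-1)_+$ is 1-Lipschitz, is at most $k$, and has square at most $k(k-1)$. Hence the mean and the variance of $(\bar X_a-1)_+$ are both at most $\min(\nu_a,\nu_a^2)$. It follows that $\mathbb ER\le V$ and $\operatorname{Var}U\le7V$. Acceptance requires $U<\mathbb EU/2$ or $J\sqrt R\ge\mathbb EU/2$. Chebyshev's and Markov's inequalities finish the proof. ∎

**Lemma 3.** *Let $6/\epsilon_\lambda\le J\le\sqrt T$. In Step 3 of Algorithm 1, use any rule that, with probability at least $1-\gamma$, flags two blocks contained in adjacent segments and does not flag two blocks contained in the same segment. Then, with probability at least $1-J\gamma$, we have $\hat K=K$ and $\max_k|\hat\lambda_k-\lambda_k|\le1/J$.*

*Proof.* Let $j_k=\lceil\tau_k/b\rceil$. Every segment has length at least $6b$, and $T<(J+1)b$. So the $j_k$ lie in $[6,J-5]$ and are at least six apart. With probability at least $1-J\gamma$, every $j_k$ is flagged and no index at distance two or more from all the $j_k$ is flagged. There is then exactly one run per change point, and it starts at $j_k-1$ or $j_k$. ∎

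The remaining lemmas concern the two-ring design. They assume that $N$ exceeds a large absolute constant and that

$$T\le10^{-4}N',\qquad N'\le N,\qquad w'\ge\log^3N,\qquad w\ge(\Lambda/\varepsilon)^2\log^5N.\tag{A.2}$$

Put $k_0=\lceil\log N\rceil$ and $\eta=2\log N/\sqrt w$. By (A.2),

$$(k_0+1)\eta\le\varepsilon/\Lambda\le1/8.\tag{A.3}$$

Let $H$ be the sequence of compared pairs, viewed as a multigraph whose edges are indexed by time. A *cluster* of size $k$ is a set of $k$ times whose edges form a connected multigraph. It is a *tree* if it spans $k+1$ items, and *cyclic* otherwise. A *component* is a maximal cluster.

For a component $\Gamma$, let $x_{-\Gamma}$ record the positions of the items in all other components. Call the remaining positions *free*, and let $r_\ell$ be the number of free positions in signal layer $\ell$. Let $r$ be the expected number of positions in a signal layer that are never compared. By symmetry, $r$ does not depend on the layer.

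Call $\Gamma$ *regular* if

- its size is at most $k_0$,
- $r_\ell=r(1+\eta_\ell)$ with $|\eta_\ell|\le\eta$ for every $\ell$, and
- every decoy layer has at least $3w'/4$ free positions.

Regularity is determined by $(H,x_{-\Gamma})$.

**Lemma 4.** *For $k\le k_0$, the expected numbers of tree clusters and cyclic clusters of size $k$ in the signal ring are at most $N(8T/N)^k$ and $k^3L(8T/N)^k$, respectively. Also, $r\ge7w/8$, and with probability at least $1-N^{-2}$ every component is regular.*

*Proof.* There are at most $4^j$ rooted plane trees with $j$ edges, and the signal ring has degree $2w$. It therefore has at most $N(8w)^j$ subtrees with $j$ edges.

A cluster of size $k$ on $v$ items consists of a spanning tree and $k-v+1$ further edges, each with at most $v^2$ choices. Assigning distinct times to its edges and using $\mu\le1/(Nw)$ bounds the expected number of such clusters by

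$$N(8w)^{v-1}v^{2(k-v+1)}(T\mu)^k\le N\Big(\frac{8T}N\Big)^k\Big(\frac{v^2}{8w}\Big)^{k-v+1}.$$

For trees, $v=k+1$. For cyclic clusters, sum over $v\le k$ and use $k^2\le w$. The same bounds, with primes, hold in the decoy ring.

A component of size above $k_0$ contains a cluster of size $k_0$. Since $8T/N'\le e^{-7}$, such a component exists with probability at most $4k_0^3N^{-6}$.

A given position is compared at least once with probability at most $2T/N'\le1/8$, so $r\ge7w/8$. Each comparison touches at most one position of a given layer. The never-compared positions of that layer are thus empty bins in a balls-and-bins experiment. Their indicators are negatively associated, so Hoeffding's inequality applies to their sum (Dubhashi and Ranjan, 1998).

Hence, outside an event of probability $2Le^{-2\log^2N}+L'e^{-w'/32}$, the number of never-compared positions is within $\sqrt w\log N$ of $r$ in every signal layer, and is at least $3w'/4$ in every decoy layer. The free positions for $\Gamma$ are the never-compared positions together with those of $\Gamma$ itself. As $\sqrt w\log N+k_0+1\le r\eta$, the claim follows. ∎

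Let $i_t<j_t$ be the items compared at time $t$. Write $f_t=f(x(i_t),x(j_t))$ and $f_S=\prod_{t\in S}f_t$. Given $(H,x_{-\Gamma})$, let $q_\Gamma$ be the probability that $\Gamma$ lies in the signal ring. Let $\phi_S$ be the mean of $f_S$ conditional also on this event, with $\phi_S=0$ if $q_\Gamma=0$. Define

$$\chi_\Gamma=\sum_{\emptyset\ne S\subseteq\Gamma}\varepsilon^{2|S|}\phi_S^2.$$

**Lemma 5.** *Let $\Gamma$ be a regular component of size $k$ on $v$ items.*

*(a) If $\Gamma$ is a tree or $k<L$, then $q_\Gamma\le2^v(N'/N)^{v-2}(\mu/\mu')^{k-v+1}$.*

*(b) We have $\chi_\Gamma\lesssim2^k\varepsilon^4$. If $\Gamma$ is a tree, then $\chi_\Gamma\lesssim2^k\varepsilon^4\Lambda^{-4}$. If $k=1$, then $\chi_\Gamma=0$.*

*Proof.* An *embedding* is an injection of the items of $\Gamma$ into the free positions that sends compared pairs to edges. The likelihood of $H$ is a product of edge probabilities, and every embedding extends to the never-compared items in the same number of ways. Given $(H,x_{-\Gamma})$, each signal embedding therefore has weight $\mu^k$, and each decoy embedding has weight $(\mu')^k$. A *layer map* assigns layers to the items of $\Gamma$ so that compared items lie in adjacent layers.

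(a) Fix a root item. Let $A$ be the number of integer-valued maps that vanish at the root and change by $\pm1$ along each edge of $\Gamma$. Since $\Gamma$ has no cycle of length $L$ or more, every layer map into $\mathbb Z_L$ is a translate of the reduction of one of these maps. So there are at most $LAw^v$ signal embeddings, and we may assume $A>0$.

Reducing modulo $L'$ and translating gives $L'A$ distinct decoy layer maps. Each has at least $(w'/2)^v$ embeddings, because $3w'/4-v\ge w'/2$. Hence

$$q_\Gamma\le\frac{Lw^v\mu^k}{L'(w'/2)^v(\mu')^k}=2^v\frac N{N'}\Big(\frac{w\mu}{w'\mu'}\Big)^{v-1}\Big(\frac\mu{\mu'}\Big)^{k-v+1}.$$

Since $\rho\le1/2$, we have $w\mu/(w'\mu')\le N'/N$, which proves (a).

(b) Assume $q_\Gamma>0$. If $k=1$, exchanging the two positions reverses the sign of $f_t$, so $\chi_\Gamma=0$.

In general, a signal layer map $\ell(\cdot)$ has $\prod_i(r_{\ell(i)}-c_i)$ embeddings, where $c_i<v$ counts the earlier items of $\Gamma$ placed in the same layer as $i$. Write this number as $r^v\omega$. Since $c_i/r\le\eta^2$, (A.3) gives

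$$\omega=1+\sum_i\eta_{\ell(i)}+O(v^2\eta^2),\qquad\omega\ge3/4.\tag{A.4}$$

Let $\mathbb E_*$ denote the uniform average over signal layer maps, so that $\phi_S=\mathbb E_*(f_S\,\omega)/\mathbb E_*\omega$.

Translation by $\Lambda/2$ reverses the sign of each $f_t$, so $\mathbb E_*f_t=0$. Thus $|\phi_S|\lesssim v\eta\le\varepsilon$ when $|S|=1$, and $|\phi_S|\le1$ always. Every term of $\chi_\Gamma$ is therefore $O(\varepsilon^4)$.

Now let $\Gamma$ be a tree. Under $\mathbb E_*$, for any choice of root, the root layer is uniform and the steps along the edges are independent fair signs. The average of $f$ over one step out of layer $\ell$ is $(a_\ell-a_{\ell-1})/2$, which is at most $\pi/\Lambda$ in absolute value.

Root the tree at an item $i$, and choose an edge of $S$ farthest from $i$. Its step affects no other factor of $f_S$, and does not affect $\ell(i)$. Averaging over this step first gives

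$$|\mathbb E_*(f_S\,\eta_{\ell(i)})|\le\pi\eta/\Lambda.$$

If $|S|\ge2$, root the tree at an interior vertex of the smallest subtree containing $S$. That subtree has at least two pendant edges, which belong to $S$. The step along each affects only its own factor. Averaging over both steps gives $|\mathbb E_*f_S|\le(\pi/\Lambda)^2$.

Combining these bounds with (A.3) and (A.4),

$$|\phi_S|\lesssim\frac{\mathbf 1\{|S|\ge2\}}{\Lambda^2}+\frac{v\eta}\Lambda+v^2\eta^2\lesssim\frac{\mathbf 1\{|S|\ge2\}+\varepsilon}{\Lambda^2}.$$

Every term of $\chi_\Gamma$ is therefore $O(\varepsilon^4\Lambda^{-4})$. ∎

**Lemma 6.** *For every $s\in\{-1,1\}^T$,*

$$\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_0)\lesssim\frac{\varepsilon^4T^2}{N^2}\Big(\frac{N'}{\Lambda^4}+\zeta L\Big)+\frac1N$$

*with $\zeta=1$. If $L>k_0$ and $\mu\le\mu'$, the bound also holds with $\zeta=\mu/\mu'$.*

*Proof.* Let $Y_t=1$ if $i_t$ wins, and $Y_t=-1$ otherwise. The law of $H$ is the same under both measures. Under $\mathbb P_0$, the vector $Y$ is uniform given $H$. So the divergence equals $T\log2-\mathrm{Ent}(Y\mid H)$, where Ent is Shannon entropy under $\mathbb P_s$.

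Given $(H,x_{-\Gamma})$, the outcomes $Y_\Gamma$ are independent of the outcomes in the other components. For each value of $H$, apply the chain rule over components, and condition the term for $\Gamma$ further on $x_{-\Gamma}$. Conditioning cannot increase entropy, so

$$\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_0)\le\mathbb E\sum_\Gamma\Delta_\Gamma,$$

where $\Delta_\Gamma$ is the divergence of the law of $Y_\Gamma$ given $(H,x_{-\Gamma})$ from the uniform law. Since $\sum_\Gamma\Delta_\Gamma\le T\log2$, Lemma 4 shows that irregular components contribute at most $1/N$.

The conditional density of $Y_\Gamma$ relative to the uniform law is

$$1+q_\Gamma\sum_{\emptyset\ne S\subseteq\Gamma}\varepsilon^{|S|}\phi_S\prod_{t\in S}s_ty_t.$$

The KL divergence is at most the chi-square divergence, so Parseval's identity gives $\Delta_\Gamma\le q_\Gamma^2\chi_\Gamma$. By the definition of $q_\Gamma$,

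$$\mathbb E\sum_{\Gamma\text{ regular}}q_\Gamma^2\chi_\Gamma=\mathbb E\sum_{\substack{\Gamma\text{ regular,}\\ \text{in the signal ring}}}q_\Gamma\chi_\Gamma.$$

Components of size one contribute nothing. By Lemma 5(a), trees of size $k\ge2$ have $q_\Gamma\le2^{k+1}N'/N$. Cyclic components have $q_\Gamma\le2^{k+1}\zeta$, trivially when $\zeta=1$ and by Lemma 5(a) otherwise. Lemmas 4 and 5(b) now bound the last display by a constant times

$$\varepsilon^4\sum_{k\ge2}\Big(\frac{32T}N\Big)^k\Big(\frac{N'}{\Lambda^4}+k^3\zeta L\Big).$$

Since $32T/N<0.01$, the series is at most a constant times its first term. ∎

### A.2 Proof of Theorem 1

**Part (a).** Let $\Lambda_*=\min\{(n/\kappa^2)^{2/11},B/\kappa\}$, so that $T_*=(n\Lambda_*^2/\kappa^2)^{2/3}$. For large $n$,

$$\kappa^4T_*^3=n^2\Lambda_*^4,\qquad40\le\Lambda_*\le T_*^{1/5},\qquad n^{2/3}\le T_*\le n.\tag{A.5}$$

Let $\Lambda$ be the largest power of two not exceeding $\Lambda_*/8$, and let $g$ be the power of two in $[n/T_*,2n/T_*)$. Set

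$$L=\max(\Lambda,4g^2),\quad L'=\frac L{g^2},\quad w=\Big\lfloor\frac n{L+L/g}\Big\rfloor,\quad w'=gw,\quad\varepsilon=5\kappa.$$

Then $L=O(n^{2/3})$, $N\asymp n$ and $N'=N/g\asymp T_*$. Fewer than $2L$ of the $n$ positions are idle. Both rings have exactly $Nw$ edges, so uniform sampling from their union is the two-ring design with $\rho=1/2$.

To check (A.2), note that $T=o(N')$. By (A.5),

$$w\gtrsim\min(n^{4/5},T_*^2/n),\qquad(\Lambda/\varepsilon)^2\le T_*^{3/2}/n.$$

Thus $w'\ge w\gtrsim n^{3/10}(\Lambda/\varepsilon)^2$, and (A.2) holds for large $n$. Lemma 6 and (A.5) give

$$\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_0)\lesssim\frac{\kappa^4T^2}{n^2}\Big(\frac{T_*}{\Lambda_*^4}+\Lambda_*+\frac{n^2}{T_*^2}\Big)+\frac1n\lesssim\Big(\frac T{T_*}\Big)^2+\frac1n.$$

Make the graph connected by joining every idle position, and one decoy position, to a fixed position in signal layer $0$. This adds at most $2L$ edges. The probability that any of them is sampled is at most $TL^2/N^2$. This is $O(T/T_*)$, because

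$$L^2\lesssim\max(n^{2/5},n^4/T_*^4)\le n^2/T_*.$$

Use the scores $\theta$ from (3) up to a time $\tau\in[T/4,3T/4]$, and $-\theta$ afterwards. Their range is at most $7.5\kappa\Lambda\le B$. The average of $|a_\ell|$ is at least the average of $a_\ell^2$, which is $1/2$. So

$$\delta(\theta,-\theta)\ge(1/4-o(1))\,\varepsilon\ge\kappa.$$

By Section 2.1, for every bijection $x$ these scores are CARE scores for the given $Z$, up to an additive constant. All these models, and those on the same graphs with scores identically zero, therefore belong to $\mathcal M_Z(\kappa,B)$.

By Pinsker's inequality, the mixture over $x$ with a change at $\tau$ is within total variation distance $O(T/T_*+n^{-1/2})=o(1)$ of the mixture with no change. This proves the testing claim. The mixtures for $\tau=\lfloor T/3\rfloor$ and $\tau=\lfloor2T/3\rfloor$ are then within $o(1)$ of each other, which proves the claim for known $K=1$.

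**Part (b).** The choice of $J$ gives $J\to\infty$, $J^2\le T$ and $J^5T_*\lesssim m\le n-1\le|E|$. Consider a change of size $\delta\ge\kappa$, with $D$ and $Q$ as in Lemma 1. Let $\sigma_1$ and $\sigma_2$ be the values of $M/\sqrt V$ in Lemma 2 for the winners and for the ordered pairs.

The two winner distributions are at $\ell_1$ distance $D$. Cauchy–Schwarz gives $M\ge m^2D^2/(2n+2m)$, and $V\le2m$.

For the ordered pairs, $\nu_a\le2m/|E|\le2$ and $\sum_a(p_a-p'_a)^2=2Q$. Hence $M\ge m^2Q/2$ and $V\le4m^2/|E|$. Therefore

$$\sigma_1\ge\frac{m^{3/2}D^2}{6n},\qquad\sigma_2\ge\frac{mQ\sqrt{|E|}}4\ge\frac{m\delta\sqrt Q}4.$$

Lemma 1 now yields

$$\sigma_1\sigma_2^4\ge\frac{m^{11/2}\delta^4(DQ)^2}{1536\,n}\ge\Big(\frac{m^{11/10}\kappa^2}{8n}\Big)^5,\qquad\sigma_1\ge\frac{m^{3/2}\kappa^4}{nB^2}.$$

Whichever term attains the minimum in $T_*$, it follows that $\max(\sigma_1,\sigma_2)\ge m/(8T_*)$ once $m\ge T_*$.

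By Chebyshev's inequality, truncation in Step 2 affects a given block with probability at most $1/m$. Lemma 2 shows that Lemma 3 applies with

$$\gamma=\frac2m+\frac4{J^2}+64(28+4J^2)\Big(\frac{T_*}m\Big)^2=O(J^{-2}).$$

Since $J\gamma\to0$, the estimator is uniformly consistent. ∎

### A.3 Proof of Theorem 2

**Part (a).** Let the $d+1$ factor levels play the role of items in the two-ring design, with

$$L=\Lambda=2\lfloor d^{3/10}\rfloor,\quad w=\lfloor d/(2L)\rfloor,\quad L'=w,\quad w'=L,\quad\varepsilon=1/2.$$

Then $N=N'\sim d/2$, and (A.2) holds for large $d$.

Each level contains $u=n/(d+1)\ge d-1$ items. Between two levels adjacent in the decoy ring, include all $u^2$ edges. Between two levels adjacent in the signal ring, include an independent, uniformly random set of $h=\lfloor u^2L/w\rfloor$ edges. The resulting edge set $E_0$ has a nonrandom size, which is at least $NLu^2$.

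Under uniform sampling from $E_0$, the compared levels and the outcomes follow the two-ring design with

$$\rho=\frac{wh}{wh+Lu^2}\le\frac12,\qquad\rho\to\frac12,\qquad\frac\mu{\mu'}=\frac h{u^2}\le\frac Lw.$$

The second form of Lemma 6 bounds the divergence for these level data by

$$O(N/L^4+L^2/w+1/N)=O(d^{-1/10}).$$

It remains to account for the identities of the items within levels. Condition on the hidden bijection and the level data. Compare the actual item pairs with pairs drawn independently and uniformly from the $u^2$ possibilities at each time. This second scheme is a randomization of the level data that does not depend on the hypothesis.

The two schemes agree on decoy edges. If a signal pair of levels occurs $j$ times, both schemes are uniform on sequences of distinct item pairs when conditioned on no repetition. Their total variation distance is thus at most $\binom j2/h$. Summing over signal pairs and taking expectations gives at most $T^2\mu/h=T^2/|E_0|$.

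Finally, add at most $n-1$ edges to make the graph connected. One of them is sampled with probability at most $Tn/|E_0|$. Both of these errors are at most $n/(Lu^2)=O(1/L)$.

Give each item the score (3) of its level. Up to a constant, this vector equals $Z\beta$ for some $\beta$, with $\alpha=0$. The change from $\beta$ to $-\beta$ has size at least $1/8-o(1)\ge\kappa$, so the models belong to $\mathcal M_Z^\beta(\kappa)$. The mixtures with and without a change are within total variation distance $o(1)$, and the conclusions follow as in Theorem 1(a).

**Part (b).** For $c\in\mathbb R^d$, let $A_c=\{(i,j):(z_i-z_j)^\top c>0\}$. These sets have VC dimension at most $d$. The empirical law $\hat p$ of $b$ independent (winner, loser) pairs with law $p$ therefore satisfies

$$\mathbb E\sup_c|\hat p(A_c)-p(A_c)|\lesssim\sqrt{d/b}$$

(Vershynin, 2018, Theorem 8.3.23).

If $\beta$ changes to $\beta'$ while $\alpha$ stays fixed, the corresponding laws satisfy $p(A_{\beta-\beta'})-p'(A_{\beta-\beta'})=\delta\ge\kappa$. Use whole blocks, and flag a pair of them when $\sup_c|\hat p(A_c)-\hat p'(A_c)|>\kappa/2$. By Markov's inequality, Lemma 3 applies with $\gamma\lesssim\kappa^{-1}\sqrt{d/b}$. Taking $J=\lfloor(T/d)^{1/4}\rfloor$ gives $J\to\infty$ and $J\gamma\to0$. ∎

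### A.4 Proof of Proposition 1

With $K=0$ and all parameters zero, criterion (4) equals

$$\log T+\frac{n+d-1}2\log T+T.$$

The hypothesis implies $\epsilon_\lambda T>2$. If $K\ge1$, the shortest segment has length at least $\epsilon_\lambda T$. The other lengths all exceed two and sum to at least $T/2$, so their product is at least $T/2$. The likelihood is at most one, so (4) strictly exceeds

$$\log T+\frac{n+d-1}2\{\log T+\log(\epsilon_\lambda T/2)\}.$$

By hypothesis, this is at least the first display. ∎
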